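# A Weighted Erdős–Pósa Theorem for Treewidth with a Polynomial Width Gap, with Applications to Edge-Disjoint Minors and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let each vertex of a graph have a nonnegative integer or infinite weight. A *packing* is a family of subgraphs that uses each vertex no more often than its weight. For all $r,k\ge 2$, it is shown that the graph has either a packing of $k$ subgraphs of treewidth at least $r$, or a vertex set of weight $r^{O(1)}k\log^{O(1)}k$ whose removal leaves treewidth $O(r^4\log r)$. For fixed $r$ the weight can be taken to be $O(k\log^4k)$, and $\Omega(k\log k)$ is necessary. For fixed $r$, a randomized algorithm finds one of the two outcomes, with weight $O(k\log^6k)$, in expected time polynomial in $k$ and the size of the graph.

Infinite weights make edge-disjoint packing a special case. The Erdős–Pósa theorem of Robertson and Seymour for planar minors is known to fail for edges. It is shown that it holds again, with a nearly linear bound, once the deleted edges are only required to destroy a larger fixed minor, and that this relaxed property characterizes the planar graphs. An application to cutset conditioning is also given.

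## 1 Introduction

Let $G$ be a finite simple graph and let $w:V(G)\to\{0,1,2,\ldots\}\cup\{\infty\}$ be a weight function. Vertices of infinite weight are called *blackout vertices*. An *$R$-cutset* is a set $F\subseteq V(G)$ such that $G-F$ has treewidth at most $R$. Thus a 1-cutset is a feedback vertex set. The minimum weight of an $R$-cutset is denoted by $\mu_R(G,w)$.

Fix an integer $r\ge2$, and call a graph *wide* if its treewidth is at least $r$. A *packing* in $(G,w)$ is a family of wide subgraphs of $G$, with repetitions allowed, in which each vertex $v$ occurs at most $w(v)$ times. The maximum size of a packing is denoted by $\nu_r(G,w)$. An $(r-1)$-cutset meets every wide subgraph, so $\nu_r(G,w)\le\mu_{r-1}(G,w)$. This paper is about the converse: does a packing explain why every cutset is heavy?

For cycles ($r=2$) it does. The unweighted case is the theorem of Erdős and Pósa [EP65]. Bar-Yehuda, Geiger, Naor and Roth [BGNR98] treated blackout vertices and general weights. On integer weights, their primal-dual algorithm builds an integral packing of cycles and a feedback vertex set whose weight exceeds the size of the packing by a factor of at most $4\log_2|V(G)|$.

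For larger $r$, the case $w\equiv1$ is well understood. Robertson and Seymour [RS86] proved that if $H$ is planar, then every graph has either $k$ vertex-disjoint $H$-minors or $f_H(k)$ vertices that meet all $H$-minors. Chekuri and Chuzhoy [CC13, CC16] obtained $f_H(k)=|V(H)|^{O(1)}k\log^{O(1)}k$. Cames van Batenburg, Huynh, Joret and Raymond [CHJR19] obtained $f_H(k)=O(k\log k)$ for fixed $H$.

This theory breaks down in the presence of blackout vertices. If we subdivide every edge and black out the original vertices, then packings become edge-disjoint families. Raymond, Sau and Thilikos [RST16] asked whether the theorem of Robertson and Seymour holds for edges. It does for a few graphs, such as cycles [BHJ19] and $K_4$ [BH21]. However, Bruhn, Heinlein and Joos [BHJ21] showed that it fails for long ladders and for subcubic trees of large pathwidth. Light $R$-cutsets can be found by approximation algorithms [BRU17, Wl25], but these algorithms do not produce integral packings.

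We show that the theory can be restored by leaving a gap between the two widths. There is an $R=O(r^4\log r)$ such that, for all $k\ge2$ and all weighted graphs,

$$\nu_r(G,w)<k\quad\Longrightarrow\quad \mu_R(G,w)\le\min\big\{O_r(k\log^4k),\ r^{O(1)}k\log^{O(1)}k\big\}.\tag{1}$$

Here $O_r$ hides a factor that depends only on $r$, and all other hidden constants are absolute. Logarithms are binary. The width $R$ depends neither on $k$ nor on $G$. To our knowledge, for $r\ge4$ no implication of this form was known with any bounds, even for edges.

In Section 2, we use the unweighted theorems to find a *core*: a set of about $k$ vertices outside which the graph falls into parts of small treewidth and small boundary. These parts may be arbitrarily large, and paths through them may compete for vertices of weight one.

In Section 3, we prove that a graph with a core has either a cheap balanced separator or a large packing. We let competing paths detour through the core. A detour can destroy the treewidth of a given subgraph, so we reroute a *fractional flow* instead, and only afterwards sample subgraphs from it. The detours raise the load of each core vertex by a factor of $O(r^2)$, which the gap absorbs.

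In Section 4, we derive (1) by recursion and make it algorithmic. Section 5 contains the applications.

## 2 Reduction to a Small Core

Let $X\subseteq V(G)$. A *cell* is a connected component of $G-X$. A *link* is a pair of distinct vertices of $X$ that have neighbors in a common cell. We call $X$ a *core* if every cell has treewidth less than $r$ and at most $p=3r$ neighbors. The *size* of a core is $|X|$ plus the number of links.

We use four standard facts.

**(T1)** Given a tree decomposition and a family of connected vertex sets, there are, for some $m$, $m$ disjoint members of the family and $m$ bags that together meet all members [RS86]. Both are found by a bottom-up greedy scan.

**(T2)** Any $m$ bags can be extended to at most $2m$ bags so that each component left after deleting them has all its neighbors in two of them. It suffices to close under lowest common ancestors [FLMS12].

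**(T3)** A nonempty graph of treewidth less than $r$ has fewer than $r$ times as many edges as vertices. For any nonnegative masses on its vertices, it has at most $r$ vertices whose removal leaves components of at most half the total mass.

**(T4)** Subdividing edges does not change a treewidth that is at least 2.

The next two lemmas each have two versions, which lead to the two bounds in (1).

**Lemma 1** *If $G$ has no $k$ vertex-disjoint wide subgraphs, then it has an $(r-1)$-cutset $X_0$ with (a) $|X_0|=O_r(k\log k)$, and one with (b) $|X_0|=r^{O(1)}k\log^{O(1)}k$.*

**Proof.** The $r\times r$ grid is wide. The bounds of [CHJR19] and [CC13, CC16] quoted in Section 1 give a set of the stated size that meets all minors of this grid. The remaining graph has treewidth $r^{O(1)}$ by the polynomial grid theorem [CC16]. By (T1), fewer than $k$ of its bags meet all its connected wide subgraphs. Add these bags to the set. □

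**Lemma 2** *There are $d$ and $\ell(n)$ with the following property. Every nonempty simple graph $Q$ with at most $n$ vertices, $n\ge2$, and at least $d|V(Q)|$ edges has a wide subgraph with at most $\ell(n)$ edges. One may take (a) $d=2^r$ and $\ell(n)=O_r(\log n)$, or (b) $d=2r$ and $\ell(n)=O(r^3\log^3n)$.*

**Proof.** Version (a) follows from [FJTW12], where average degree at least $2^{t-1}+1$ is shown to force a $K_t$-minor on $O_t(\log n)$ vertices. Take $t=r+1$.

For (b), we pass to an expanding subgraph, in the spirit of [SS15]. Let $\alpha=1/\log n$, and let $H\subseteq Q$ maximize $\gamma=|E(H)|/m^{1+\alpha}$, where $m=|V(H)|$. Then $\gamma\ge d/2=r$.

Suppose that at most $\alpha m/12$ vertices split $H$ into components of at most $2m/3$ vertices. Then $H$ is the union of two subgraphs, each with at most $3m/4$ vertices, that have at most $(1+\alpha/12)m$ vertices in total. Hence
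$$|E(H)|\le\gamma\,(3m/4)^\alpha(1+\alpha/12)\,m<\gamma m^{1+\alpha},$$
a contradiction.

By [PRS94], for every integer $l\geq 1$, either $H$ has a $K_{r+1}$-minor with branch sets of radius $O(l\log n)$, or $O(m/l+lr^2\log n)$ vertices split it into components of at most $2m/3$ vertices. Take $l$ to be a large multiple of $\log n$. Then either there is a wide subgraph with $O(r^2\log^2n)$ edges, or $m=O(r^2\log^3n)$. In the latter case any $rm$ edges of $H$ form a wide subgraph, by (T3). □

We assume that $\ell(n)\ge\binom{r+1}2$. In the next two lemmas, all weights are positive and $\nu_r(G,w)<k$. A vertex $v$ is *saturated* by a packing if it lies in $w(v)$ of its members. The first lemma adapts the bag marking of [KLP16] to weights.

**Lemma 3** *Let $X_0$ be an $(r-1)$-cutset and let $\ell=\ell(|X_0|+2)$. There are sets $F_1\subseteq X_0$ and $X_1\subseteq V(G)-X_0$ such that $(X_0-F_1)\cup X_1$ is a core of $G-F_1$, and*
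$$w(F_1)\le2\ell k,\qquad |X_1|\le4r\,(d|X_0|+14r^2\ell k).$$

**Proof.** We grow a packing $\mathcal P$ and a set $J\subseteq V(G)-X_0$, both initially empty. Let $F_1$ be the set of saturated vertices of $X_0$. Call a connected vertex set of $G-X_0$ *busy* if it has more than $r$ neighbors in $X_0-F_1$. We maintain three conditions:

1. Each member of $\mathcal P$ has at most $2\ell$ vertices in $X_0$.
2. $|J|\le14r^2\ell|\mathcal P|$.
3. No busy component of $G-X_0-J$ meets a member of $\mathcal P$.

Take a tree decomposition of $G-X_0$ with bags of at most $r$ vertices. By (T1) and (T2), we obtain $m$ disjoint busy sets and a set $X_1$ of at most $2rm$ vertices, such that each component of $G-X_0-X_1$ is not busy and has at most $2r$ neighbors in $X_1$. If $m\le2(d|X_0|+|J|)$, we stop. The lemma then follows from conditions 1 and 2, since $|\mathcal P|<k$.

Otherwise, discard the busy sets that meet $J$ or contain more than $4r$ vertices of $X_1$. At most $|J|+m/2$ sets are discarded, so more than $d|X_0|$ remain. By condition 3, they avoid all members of $\mathcal P$.

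Start with the edgeless graph $Q$ on $X_0-F_1$, and examine the remaining sets in turn. If a set has two neighbors in $V(Q)$ that are not yet adjacent in $Q$, join them, and record a path between them through the set. Either some set contributes no edge, in which case $Q$ contains $K_{r+1}$, or $Q$ receives more than $d|X_0|$ edges. In both cases $Q$ has a wide subgraph with at most $\ell$ edges and no isolated vertices. Replace its edges by the recorded paths. This gives a wide subgraph $M$ of $G$, which can be added to $\mathcal P$.

Each recorded path in $M$ has at most $4r$ vertices in $X_1$, so it meets at most $4r+1$ components of $G-X_0-X_1$. Add to $J$ these vertices and all neighbors in $X_1$ of these components. This adds at most $4r+2r(4r+1)\le14r^2$ vertices per path.

A component of $G-X_0-J$ that meets $M$ now lies inside a component of $G-X_0-X_1$, so it is not busy. Condition 3 persists for the older members, because $J$ and $F_1$ only grow. Since $|\mathcal P|<k$, the process stops. □

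**Lemma 4** *Let $X$ be a core and let $\ell=\ell(|X|+2)$. There is a set $F_2\subseteq X$ with $w(F_2)\le2\ell k$ such that the core $X-F_2$ of $G-F_2$ has at most $p^2(\ell k+d|X|)$ links.*

**Proof.** Take a maximal packing in which each member has at most $2\ell$ vertices in $X$ and meets at most $\ell$ cells. Let $F_2$ be the set of saturated vertices of $X$. At most $\ell k$ cells are met by the packing.

Build a graph $Q$ on $X-F_2$ as in Lemma 3, letting each of the other cells contribute one new edge if it can. At most $d|X|$ cells contribute, since otherwise Lemma 2 would extend the packing. If such a cell does not contribute, then all its links are already edges of $Q$. Hence every link belongs to a cell that is met by the packing or that contributes an edge. Each cell has fewer than $p^2$ links. □

**Theorem 5** *If $\nu_r(G,w)<k$, then there is a set $F_0$ of weight at most $N$ such that $G-F_0$ has a core of size at most $N$. One may take $N=O_r(k\log k)$ or $N=r^{O(1)}k\log^{O(1)}k$.*

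**Proof.** Put the vertices of weight zero in $F_0$. In the remaining graph, vertex-disjoint wide subgraphs form a packing. Apply Lemmas 1, 3 and 4 in this order, using version (a) or version (b) throughout. □

## 3 Packing Versus Separation

Throughout this section, $(G,w)$ has finite weights, and $X$ is a core of size $\sigma$. We fix a number $N\ge\max\{\sigma,r\}$ and a nonempty set $T\subseteq X$. A vertex set is *balanced* if, after its removal, every component contains at most $0.98|T|$ vertices of $T$.

For a cell $C$ and distinct $u,v\in X$, consider the $u$–$v$ paths whose interior is nonempty and lies in $C$. Let $\lambda_C(u,v)$ be the minimum weight of a subset of $C$ that meets all of them. By Menger's theorem, there are $\lambda_C(u,v)$ such paths that together use each $q\in C$ at most $w(q)$ times.

The *skeleton* $K$ is obtained from $G[X]$ by adding, for each link $uv$, a vertex $e_{uv}$ adjacent to $u$ and $v$. It has $\sigma$ vertices. Their capacities are
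$$\kappa(v)=w(v)\quad(v\in X),\qquad \kappa(e_{uv})=\sum_C\lambda_C(u,v).$$

### 3.1 Flows and mixed separators

Let $W>0$ and $h\ge2$. A *$(W,h)$-flow* assigns values $y_P\ge0$ to the paths of $K$ from $a$ to $b$, for all $(a,b)\in T\times T$, subject to three conditions:

- The values for each ordered pair sum to at most $1/|T|^2$.
- Each vertex $v$ satisfies $\sum_{P\ni v}y_P\le\min\{\kappa(v)/W,\,1/h\}$.
- All the values sum to at least $0.9$.

The next lemma is proved by region growing [LR99, GVY96]. Separators with one part of small cardinality and one part of small weight were used in this way in [BRU17].

**Lemma 6** *If there is no $(W,h)$-flow, then $K$ has a balanced set $S\cup Y$ with $|S|=O(h\log h)$ and $\kappa(Y)=O(W\log N)$.*

**Proof.** By linear programming duality, there are vertex lengths $x_v\ge0$ with
$$\sum_vx_v\min\{\kappa(v)/W,1/h\}+\frac1{|T|^2}\sum_{a,b\in T}\max\{0,1-\mathrm{dist}(a,b)\}<0.9 .$$
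Here the length of a path includes both of its ends. Since $0.95\cdot0.98^2>0.9$, a set with all distances at most $1/20$ contains at most $0.98|T|$ vertices of $T$.

Call $v$ *heavy* if $\kappa(v)/W\ge1/h$, and *light* otherwise. Let $c_1$ be 1 on heavy vertices and 0 on light ones. Let $c_2$ be $\kappa$ on light vertices and 0 on heavy ones. Write $\mathrm{vol}_i(A)=\sum_{v\in A}c_i(v)x_v$. The total volumes are at most $h$ and $W$, respectively.

Choose a vertex $a$, and let $\rho(v)$ be the distance from $a$ to $v$ in the current graph. For $0\le t<1/40$ put
$$B_t=\{v:\rho(v)\le t\},\qquad \partial_t=\{v:\rho(v)-x_v\le t<\rho(v)\}.$$
The set $B_t\cup\partial_t$ contains $a$ and all neighbors of $B_t$.

Let $\alpha_1=c\log h$ and $\alpha_2=c\log N$ for a large constant $c$. Let $\varepsilon_1=1/(2\alpha_1)$ and $\varepsilon_2=W/N$. Define
$$V_i(t)=\varepsilon_i+\int_0^tc_i(\partial_\tau)\,d\tau\ \le\ \varepsilon_i+\mathrm{vol}_i(B_t\cup\partial_t).$$
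The derivative of $\ln V_i$ is $c_i(\partial_t)/V_i(t)$. So the values of $t$ with $c_i(\partial_t)>\alpha_iV_i(t)$ have measure at most $\ln(1+2\alpha_1h)/\alpha_1$ for $i=1$, and at most $\ln(1+N)/\alpha_2$ for $i=2$. For large $c$, both measures are below $1/80$. Hence some $t$ satisfies $c_i(\partial_t)\le\alpha_iV_i(t)$ for both $i$.

Put the heavy vertices of $\partial_t$ in $S$ and the light ones in $Y$. Remove $B_t\cup\partial_t$, and repeat until the graph is exhausted. Every component of $K-S-Y$ lies in one of the sets $B_t$, so $S\cup Y$ is balanced.

There are at most $N$ iterations, so $\kappa(Y)\le2\alpha_2W$. In each iteration $c_1(\partial_t)$ is an integer not exceeding $\frac12+\alpha_1\mathrm{vol}_1(B_t\cup\partial_t)$, so it is at most $2\alpha_1\mathrm{vol}_1(B_t\cup\partial_t)$. Thus $|S|\le2\alpha_1h$. □

### 3.2 Routing through a cell

The capacities $\kappa(e_{uv})$ need not be attainable simultaneously, since paths for different links may cross inside a cell. We resolve this by the following known result, whose global form was used for packing Steiner trees in [CS07].

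Consider a graph with a set of *terminals*. The *element-connectivity* of two terminals is the maximum number of paths between them that share no edge and no nonterminal. The reduction lemma of Chekuri and Korula [CK14], which extends a result of Hind and Oellermann [HO96], states:

> Every edge between two nonterminals can be either deleted or contracted without changing the element-connectivity of any pair of terminals.

Let $C$ be a cell, and let $\mathcal A$ be an indexed family of connected subsets of $C$, called *connectors*. A *route* from $u$ to $v$ is a sequence
$$u=q_0,\ A_1,\ q_1,\ \ldots,\ A_j,\ q_j=v .$$
Here the $q_i$ are distinct vertices of $X$, the $A_i$ are distinct members of $\mathcal A$, and both $q_{i-1}$ and $q_i$ have a neighbor in $A_i$. Each triple $(q_{i-1},A_i,q_i)$ is a *hop* on the link $q_{i-1}q_i$.

**Lemma 7** *For each pair $uv$ of neighbors of $C$, let $D_C(u,v)$ be an integer between $0$ and $\lambda_C(u,v)$. Put $\Delta_C(u)=\sum_vD_C(u,v)$. There are connectors, and for each pair $uv$ there are $D_C(u,v)$ routes from $u$ to $v$, such that:*

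*(a) each vertex $q\in C$ lies in at most $w(q)$ connectors;*

*(b) the routes of any one pair share no connector;*

*(c) each vertex $q\in X$ lies on at most $\Delta_C(q)$ routes of any one pair.*

**Proof.** Replace each $q\in C$ by $w(q)$ copies, each inheriting the adjacencies of $q$. For each pair $uv$, choose $D_C(u,v)$ internally disjoint $u$–$v$ paths through the copies. Let $H$ be the union of all these paths, with the neighbors of $C$ as terminals. No two terminals are adjacent in $H$. A terminal $q$ has degree at most $\Delta_C(q)$, and $u,v$ have element-connectivity at least $D_C(u,v)$.

Apply the reduction lemma until no two nonterminals are adjacent. This does not increase the degree of any terminal. The remaining nonterminals represent disjoint connected sets of copies. Their projections to $C$ are the connectors, which gives (a).

In the reduced graph, choose for each pair $D_C(u,v)$ paths that share no edge and no nonterminal. These are the routes. They satisfy (b), and the degree bound gives (c). □

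### 3.3 From a flow to a packing

Let $c_0$ be a large absolute constant, and set
$$h=36rp^3,\qquad L=\lceil\log N\rceil+2,\qquad z=\lceil c_0r^2\log N\rceil .$$

**Lemma 8** *Let $j\ge1$ be an integer and let $W=\max\{20\sigma p^2L,\ 36p^2z^2(2j+1)\}$. If there is a $(W,h)$-flow, then $\nu_r(G,w)>j$.*

**Proof.** Choose $(a,b)\in T\times T$ uniformly. Then choose each path $P$ from $a$ to $b$ with probability $|T|^2y_P$, and declare *failure* with the remaining probability. The overall probability of failure is at most $0.1$. Put $f(v)=W\cdot\Pr[v\in P]$, so that
$$f(v)\le\min\{\kappa(v),\,W/h\}.$$

*Step 1: Rerouting.* For each link, let $D(u,v)=\lceil f(e_{uv})\rceil$ if $f(e_{uv})\ge L$, and let $D(u,v)=0$ otherwise. Since $D(u,v)\le\kappa(e_{uv})$, we can write $D(u,v)=\sum_CD_C(u,v)$ with integers $0\le D_C(u,v)\le\lambda_C(u,v)$. Apply Lemma 7 to every cell.

A path that contains $e_{uv}$ also contains $u$, and it contains at most two vertices of the form $e_{uv}$ for a given $u$. Hence
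$$\sum_C\Delta_C(u)\le2\sum_vf(e_{uv})\le4f(u).\tag{2}$$

Declare failure also if $P$ contains a vertex $v$ with $f(v)<L$. This adds at most $\sigma L/W$ to the probability of failure. Otherwise, replace each passage $u,e_{uv},v$ of $P$ by one of the $D(u,v)$ routes of this link, chosen uniformly. The result is a random walk $\omega$ on $X$ from $a$ to $b$, whose steps are edges of $G$ and hops.

Any given route is chosen with probability at most $1/W$. A cell has at most $p^2/2$ pairs of neighbors. So by Lemma 7(c) and (2), every $q\in X$ satisfies
$$\Pr[q\in\omega]\le\frac{f(q)+2p^2f(q)}W\le3p^2\min\Big\{\frac{w(q)}W,\frac1h\Big\}.\tag{3}$$

Moreover, every $q$ that can occur on $\omega$ has $w(q)\ge L$. Indeed, either $q$ lies on $P$, or $\Delta_C(q)>0$ for some $C$. In both cases $f(q)\ge L$.

*Step 2: Dedicating connectors to links.* Let $g(A,uv)$ be $W$ times the expected number of hops of $\omega$ through the connector $A$ on the link $uv$. Put $g(uv)=\sum_Ag(A,uv)$. By Lemma 7(b), $\sum_{uv}g(A,uv)\le p^2$ for every $A$.

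The numbers $g(A,uv)/p^2$ therefore form a fractional assignment of connectors to links. By Hall's theorem, we can give each link $uv$ a *pool* of $\pi(uv)=\lfloor g(uv)/p^2\rfloor$ connectors, each adjacent to both $u$ and $v$, so that no connector is in two pools.

Declare failure also if $\omega$ hops on a link with $g(uv)<p^2L$. This adds at most $\sigma p^2L/W$, so the total probability of failure is at most $0.2$. A failed walk is regarded as empty, so (3) remains valid. Every link that can still be used satisfies
$$\pi(uv)\ge L,\qquad \Pr[\omega\text{ hops on }uv]\le2p^2\pi(uv)/W.\tag{4}$$

*Step 3: Sampling one subgraph.* Choose $a_1,\ldots,a_z,b_1,\ldots,b_z$ uniformly and independently from $T$. For each pair $(i,i')$, independently run the above experiment with ends $a_i$ and $b_{i'}$. We call the resulting $z^2$ walks a *sample*.

Let $\theta=1/(6rp)$. A sample is *good* if at least $0.7z^2$ of its walks succeed and no vertex of $X$ lies on more than $\theta z^2$ of them.

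Group the walks by $i'-i \bmod z$. Each group consists of $z$ independent copies of $\omega$. By (3), each copy contains a given vertex with probability at most $\theta/2$. By the Chernoff and Hoeffding bounds, the sample fails to be good with probability at most
$$z\big(Ne^{-\theta z/6}+e^{-z/50}\big).$$
This is at most $1/4$ for large $c_0$, since $\theta=1/(18r^2)$ and $N\ge r$.

To *realize* a sample, choose one connector from the pool of each link on which it hops, and replace all its hops on that link by a path through this connector. Let $M\subseteq G$ be the union of the resulting walks.

We claim that every realization $M$ of a good sample is wide. Suppose not. By (T3), there is a set $S_0$ of at most $r$ vertices such that each component of $M-S_0$ contains at most $z$ of the $2z$ chosen ends, counted with multiplicity. A component containing $m$ ends contains both ends of at most $m^2/4\le mz/4$ walks. So at most $z^2/2$ successful walks avoid $S_0$, and at least $0.2z^2$ meet it.

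On the other hand, a walk that meets a cell contains one of the at most $p$ neighbors of that cell. So at most $rp\,\theta z^2=z^2/6$ walks meet $S_0$. This contradiction proves the claim.

*Step 4: Sampling a packing.* Take $2j+1$ independent samples. By (3), (4) and the choice of $W$, the expected number of samples that contain $q\in X$ is at most $w(q)/12$. The expected number that hop on $uv$ is at most $\pi(uv)/18$.

A sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$. All relevant weights and pool sizes are at least $L$. Hence the probability that some weight or pool size is exceeded is at most $\sigma2^{-L}\le1/4$. By Markov's inequality, the probability that at most $j$ samples are good is at most $1/2$.

So with probability at least $1/4$, more than $j$ samples are good and nothing is exceeded. Realize the good samples so that no connector serves two of them. By Lemma 7(a), the weights inside the cells are respected as well. The realizations form a packing. □

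The results of this section combine as follows.

**Theorem 9** *There is an integer $s=O(r^4\log r)$, depending only on $r$, such that $G$ has a balanced set $S\cup Y$ with $S\subseteq X$, $|S|\le s$, and*
$$w(Y)=O\big(r^2\sigma\log^2N+r^6\,\nu_r(G,w)\log^3N\big).$$

**Proof.** We take $s\ge rp$. Suppose first that $\nu_r(G,w)=0$, and let $Y$ be the set of vertices of weight zero. Then $G-Y$ is not wide, so by (T3) it has a balanced set of at most $r$ vertices. Replace each of these vertices that lies in a cell by the neighbors of that cell. This gives $S$.

Otherwise, take $j=\nu_r(G,w)$ in Lemma 8. There is no $(W,h)$-flow, so Lemma 6 gives a balanced set $S\cup Y$ in $K$ with $|S|$ and $\kappa(Y)$ within the required bounds.

Replace each vertex $e_{uv}\in S$ by $u$. Replace each vertex $e_{uv}\in Y$ by the union, over all cells $C$, of a set attaining $\lambda_C(u,v)$. A path of $G$ between vertices of $X$ that avoids the new sets yields a walk in $K$ that avoids the old ones. So the new set is balanced in $G$. □

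## 4 The Weighted Theorem

We now apply Theorem 9 recursively, following the usual scheme for building tree decompositions (compare [BRU17]). Let $(G,w)$ have finite weights and a core $X$ of size at most $N$, where $N\ge r$.

A *piece* is a pair $(U,Z)$ of disjoint vertex sets, its *interior* and its *boundary*. The boundary is a subset of $X$ that contains all undeleted neighbors of $U$. A piece is *active* if $U\cap X\ne\emptyset$. Different pieces may share boundary vertices, and we account for this by working with residual weights.

**Algorithm WideCut** (*Input:* $(G,w)$ and $X$; *Output:* a cutset $F$);

```
F ← ∅;  Level ← {(V(G), ∅)};
while Level contains an active piece do begin:
    P ← the empty packing;  Next ← ∅;
    for each active piece (U,Z) in Level do begin:
        G_U ← G[U ∪ Z] − F;
        w_U(v) ← w(v) − (number of members of P that contain v);
        Apply Theorem 9 to (G_U, w_U) with T = U ∩ X, and again
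            with T = Z − F if this set is nonempty;
        Let S and Y be the unions of the respective outputs;
        Add to P a maximum packing of (G_U, w_U);
        F ← F ∪ Y;
        for each component U' of G[U] − S − F do
            add to Next the piece (U', {neighbors of U'} − F);
    end;
    Level ← Next;
end.
```

Theorem 9 applies because $X\cap V(G_U)$ is a core of $G_U$, and each of its links is a link of $X$ in $G$.

**Theorem 10** *For every $r\ge2$ there is an $R=O(r^4\log r)$ such that the following holds for all $k\ge2$. Every weighted graph, possibly with blackout vertices, has either a packing of $k$ subgraphs of treewidth at least $r$, or an $R$-cutset of weight at most*
$$\min\big\{O_r(k\log^4k),\ r^{O(1)}k\log^{O(1)}k\big\}.$$

**Proof.** Assume that $\nu_r(G,w)<k$. Replace each infinite weight by an integer larger than the claimed bound. This creates no new packing, and a cutset within the bound avoids these vertices. Remove the set $F_0$ of Theorem 5, and run WideCut on the remaining graph, which we again call $G$. Let $R=102s$.

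*Width.* Let $(U',Z')$ be a child of $(U,Z)$. Then $Z'\subseteq Z\cup S$, and $U'\cup(Z'-S)$ is connected in $G_U-S-Y$. By balance,
$$|Z'|\le0.98|Z|+2s,\qquad |U'\cap X|\le0.98|U\cap X|.$$
Hence every boundary has at most $100s$ vertices, and there are $O(\log N)$ levels.

By induction from the last level, $G[U\cup Z]-F$ has a tree decomposition of width at most $R$ whose root bag contains $Z-F$. If the piece is not active, then $G[U]$ has treewidth less than $r$, and we add $Z-F$ to every bag. If it is active, we attach the decompositions of its children to the bag $(Z\cup S)-F$. Thus $F$ is an $R$-cutset.

*Weight.* Fix a level. Its interiors are pairwise disjoint. They are also disjoint from all its boundaries, since every boundary vertex was placed in a set $S$ at an earlier level.

At most $|X|$ pieces of the level are active. Each link has an end in at most two interiors, and each boundary contains $O(s^2)$ vertices and pairs. So the sizes of the cores of the graphs $G_U$ sum to $O(s^2N)$.

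The family $P$ is always a packing of $(G,w)$, so $\sum_U\nu_r(G_U,w_U)<k$. By Theorem 9, the residual weights of the vertices deleted at this level sum to
$$O(r^2s^2N\log^2N+r^6k\log^3N).$$

The true weight of a deleted vertex exceeds its residual weight only if it is a boundary vertex. The excess is then at most the number of members of $P$ that contain it. Each member contains at most $100s$ boundary vertices of the level, so the total excess is at most $100sk$.

Summing over all levels gives
$$w(F_0\cup F)=r^{O(1)}\,(N\log^3N+k\log^4N).\tag{5}$$
Substituting the two values of $N$ from Theorem 5 completes the proof. □

For fixed $r$ and $R$, the dependence on $k$ cannot be better than $k\log k$. As is well known (see [CHJR19]), there are $n$-vertex graphs of girth $\Omega(\log n)$ and treewidth $\Omega(n)$. With unit weights, they have $\nu_r=O(n/\log n)$ and $\mu_R=\Omega(n)$.

**Proposition 11** *Fix $r\geq 2$, and let $R$ be as in Theorem 10. There is a randomized algorithm that, given $(G,w)$ and $k\geq 2$, returns either a packing of size $k$ or an $R$-cutset of weight $O_r(k\log^6k)$. Its expected running time is polynomial in $k$ and the input size.*

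**Proof.** Truncate all weights just above the claimed bound. Follow the proof of Theorem 10, and stop whenever a packing of size $k$ is in hand.

Lemma 1(a) is algorithmic by [CHJR19], (T1), and the treewidth algorithm of [Bo96]. We combine it with Lemma 2(b). There, we do not maximize $\gamma$. Instead we start with $H=Q$ and run the polynomial-time algorithm of [PRS94]. Whenever it returns a separator of at most $\alpha m/12$ vertices, the inequality in that proof shows that one side has a larger value of $\gamma$, and we pass to that side. Lemmas 3 and 4 are greedy procedures. This gives $N=O_r(k\log^3k)$.

Lemma 6 needs a multicommodity flow program and shortest paths. Lemma 7 needs maximum flows in a graph of polynomial size. In Lemma 8, the numbers $g(A,uv)$ are computed by linearity of expectation. Its experiment succeeds with probability at least $1/4$, and success can be checked.

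Finally, we do not need maximum packings. In Theorem 9, if the vertices of positive weight induce a wide graph, then this graph is a packing of size 1. We try $j=1,2,\ldots$ until Lemma 6 returns a separator. Each earlier value of $j$ produces a packing of size $j+1$, so we end with a packing of size at least the final $j$. WideCut adds to $P$ the larger of the packings found in its two calls. The proof of (5) is unchanged. □

## 5 Applications

In Section 5.1 we treat edge-disjoint minors, and in Section 5.2 we return to conditioning.

### 5.1 Edge-disjoint minors

**Corollary 12** *Let $r,k\geq 2$, and let $R$ be as in Theorem 10. Every graph has either $k$ edge-disjoint subgraphs of treewidth at least $r$, or a set of edges whose deletion leaves treewidth at most $R$ and whose size obeys the bound of Theorem 10. The same holds with integer edge capacities, with total capacity in place of size.*

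**Proof.** Subdivide each edge by a vertex whose weight is the capacity of the edge. Black out the original vertices. Apply Theorem 10 and (T4). □

Let $H$ and $H'$ be graphs. We say that $(H,H')$ is an *edge-Erdős–Pósa pair* if there is a function $f$ with the following property: for every $k$, every graph has either $k$ edge-disjoint subgraphs with an $H$-minor, or at most $f(k)$ edges whose deletion leaves no $H'$-minor.

By [BHJ21], $(H,H)$ need not be such a pair when $H$ is planar. Once $H'$ may be larger than $H$, the characterization of Robertson and Seymour returns.

**Theorem 13** *A graph $H$ forms an edge-Erdős–Pósa pair with some graph $H'$ if and only if $H$ is planar. In that case $H'$ can be taken to be a grid with $|V(H)|^{O(1)}$ vertices, and for $k\geq 2$,*
$$f(k)\le\min\big\{O_H(k\log^4k),\ |V(H)|^{O(1)}k\log^{O(1)}k\big\}.$$

**Proof.** Let $H$ be planar. By [CC16], there is an $r=|V(H)|^{O(1)}$ such that every wide graph has an $H$-minor. Apply Corollary 12, and let $H'$ be the $(R+1)\times(R+1)$ grid.

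For the converse we adapt the construction of [RS86]. Let $H$ be nonplanar and let $H'$ be arbitrary. Choose a connected subcubic graph $H''$ that has $H'$ as a minor, and an orientable surface, of genus $g$, in which $H''$ embeds.

Given $m$, draw $2m+1$ copies of $H''$ on the surface in general position. Replace each crossing by two adjacent vertices of degree 3, so that both curves run along the new edge. Subdivide edges to make the graph simple. The result is a subcubic graph $G$ of genus at most $g$.

The graph $G$ contains $2m+1$ subdivisions of $H''$, and each edge lies in at most two of them. So deleting any $m$ edges leaves an $H'$-minor.

Every subgraph with an $H$-minor contains a nonplanar subgraph of minimum degree at least 2. In a subcubic graph, edge-disjoint subgraphs of minimum degree at least 2 are vertex-disjoint. Genus is additive over components [BHKY62], so $G$ has at most $g$ edge-disjoint subgraphs with an $H$-minor. Since $m$ is arbitrary, $f(g+1)$ cannot exist. □

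Corollary 12 also locates the failure found in [BHJ21]. For planar $H$, suppose that $(H,H)$ has the required property, with a function $f$, on graphs of treewidth at most $R=|V(H)|^{O(1)}$. Then it has the property on all graphs, with the function $f(k)+O_H(k\log^4k)$. Thus the exact edge version can fail only if it already fails at this bounded treewidth.

### 5.2 Conditioning

Let $G$ be a constraint network, or the moral graph of a Bayesian network. Suppose that each variable $v$ has a domain of size $d_v\ge2$. Conditioning on an $R$-cutset $F$ enumerates all assignments to $F$, and solves a problem of treewidth at most $R$ for each of them [BD04]. With $w(v)=\lfloor\log d_v\rfloor$, the number of assignments lies between $2^{w(F)}$ and $4^{w(F)}$.

For fixed $r$, Proposition 11 returns one of two objects. The first is a conditioning set that has $2^{O_r(k\log^6k)}$ assignments and leaves width at most $R$. The second is a list of $k$ subnetworks, which proves that every conditioning set leaving width less than $r$ has at least $2^k$ assignments.

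If only a cutset is wanted, then for fixed width the constant-factor algorithm of [Wl25] gives a better guarantee. What is new here is the combinatorial witness, which plays the role that the packing of cycles plays in [BGNR98].

## 6 Discussion

We do not know the best dependence on $k$ in Theorem 10. For fixed $r$ it lies between $k\log k$ and $k\log^4k$. Of the four logarithms in the term $k\log^4N$ of (5), two come from sampling, one from region growing, and one from the depth of the recursion.

We also do not know the best gap. For minors some gap is necessary, by [BHJ21]. For treewidth itself, we have not excluded $R=O(r)$, or even $R=r-1$. Our bound on $R$ loses a factor of order $p^2$ in the detours of Lemma 7 and a factor of $p$ in Step 3 of Lemma 8. Improving it by this method would require a way of routing through a cell that preserves many disjoint paths at once.

Finally, for cycles in planar graphs, the ratio between the weight of the cutset and the size of the packing is at most 10 [BGNR98]. It is natural to ask whether the bound of Theorem 10 becomes linear in $k$ on planar graphs.
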